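\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Um}{U_{\max}}
\DeclareMathOperator{\sgn}{sgn}

\title{Risk Bounds for Uncertainty Sampling via One Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty sampling performs stochastic gradient descent on an equivalent
loss. Liu and Li used this fact to bound its excess classification risk and to
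compare that bound with passive learning at the same expected label budget. We
give a short, self-contained proof of both results, with the same constants and
weaker hypotheses. The risk bound follows from a pathwise inequality in which
each query indicator is replaced by its mean. The comparison follows from
writing the surrogate link as an integral that is linear in the query
probability. This integral replaces the general surrogate-risk theorem, the
envelope theorem, and the differentiation of the conditional minimizer. It also
gives a version of the comparison that holds at every horizon.
\end{abstract}

\section{Introduction}

When labels are expensive, a learner may choose which ones to request.
Uncertainty sampling requests those for which the current prediction is least
decisive \citep{lewis1994}. In its streaming form, each label is requested with
a probability $U$ that depends on the feature and the current model, and each
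label received triggers a gradient step on a loss $\ell$.

\citet{liu2023} analyze this procedure through the \emph{equivalent loss}
$\tilde\ell$, whose gradient is $U\nabla\ell$. Their main theorem (Theorem~1
there) bounds the excess binary risk when $\tilde\ell$ is convex and has a
convex surrogate link. Their Corollary~1 makes the bound explicit. It shows that,
for a suitable step size, the leading term is no larger than that of passive
learning with the same expected number of labels.

Their argument has two halves. The optimization half computes the conditional
mean and second moment of the update along three nested $\sigma$-fields, and
assumes that differentiation commutes with expectation. The statistical half
takes the link from the theorem of \citet{bartlett2006}, where it is defined as
a biconjugate. It then compares the links of $\ell$ and $\tilde\ell$ by applying
the envelope theorem to each loss and differentiating along the path of
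conditional minimizers.

Our starting point is to integrate where they differentiate. Let $w_z(s)$ be the
downward slope of the conditional risk of $\ell$ at the prediction $s$, when the
label has mean $z$. Then
\[
\tilde\psi(z)=\int_0^\infty U(s)\,w_z(s)_+\,\mathrm ds
\]
is a link for $\tilde\ell$. The passive link is the same integral with
$U\equiv1$, so comparing the two only requires bounding the weight $U$.

The paper makes three contributions. First, we prove the main theorem from a
pathwise inequality. One substitution handles both the drift and the variance,
and the interchange hypothesis is not needed. The saving here is modest: the
argument is an online-to-batch conversion, and it keeps the classical expansion
of a squared distance. Second, we replace the statistical half by the integral
above, which we prove by moving every wrongly signed prediction to one fixed
margin. This is the main simplification. Third, the same integral yields a
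finite-sample comparison with passive learning. The proofs use only elementary
calculus, Fubini's theorem and Jensen's inequality.

\subsection{Related Works}

\paragraph{Surrogate links.}
Inequalities between surrogate and binary excess risks are due to
\citet{zhang2004} and \citet{bartlett2006}. The link in this paper is the known
optimal one; only its form and derivation differ. The closest idea is the
representation of proper losses by weight functions \citep{schervish1989}, from
which \citet{reid2009} obtain regret bounds. Our integral is such a
representation in the margin coordinate. \citet{reid2010} show that convexity
limits how fast a weight function can vary, and
Proposition~\ref{prop:compare}(b) uses a constraint of that kind.
\citet{mao2024} establish the quadratic growth of smooth links through the
implicit function theorem.

\paragraph{Gradient methods with randomized queries.}
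The pathwise inequality is that of online gradient descent
\citep{zinkevich2003}, and the passage to risk is the online-to-batch conversion
\citep{cesa2004}. Summing over queried rounds and then averaging the query
indicators goes back at least to the selective-sampling Perceptron of
\citet{cesa2006}. \citet{mussmann2018} relate threshold sampling to a smoothed
binary loss, \citet{raj2022} give a squared-distance analysis of margin
sampling, and \citet{haimovich2024} combine equivalent losses with known
convergence theorems. The framework, the statements of Theorem~\ref{thm:main}
and Corollary~\ref{cor:match}, and the observation that an even $U$ multiplies
the slope of the conditional risk all belong to \citet{liu2023}. Theirs is the
only earlier proof of these two statements that we know.

\section{Problem Setup}

Let $(X,Y)\sim\mathcal P$ take values in $\mathcal X\times\{-1,+1\}$. Consider
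predictors $f_\theta:\mathcal X\to\mathbb R$ indexed by a convex set
$\Theta\subset\mathbb R^k$, a loss $\ell(\theta;(x,y))=\ell(f_\theta(x),y)$, and
an uncertainty function $U(\theta;x)\in[0,1]$.

\paragraph{Stream-based algorithm.}
The initial point $\theta_1$, the observations $(X_t,Y_t)\sim\mathcal P$, and
the variables $\xi_t\sim\mathrm{Unif}[0,1]$ are mutually independent. For
$t=1,\dots,T$, put
\[
U_t=U(\theta_t;X_t),\qquad I_t=\one\{\xi_t\le U_t\},\qquad
v_t=\nabla_\theta\ell(\theta_t;(X_t,Y_t)).
\]
The learner sees $Y_t$ only if $I_t=1$. Its update and output are
\[
\theta_{t+1}=\theta_t-\eta I_tv_t,\qquad
\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t .
\]
The average query rate is $r_T=T^{-1}\sum_tU_t$, and the expected number of
labels is $n=T\,\E[r_T]$.

\begin{definition}[Equivalent loss \citep{liu2023}]
A loss $\tilde\ell(\theta;(x,y))=\tilde\ell(f_\theta(x),y)$ is an equivalent
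loss if $\nabla_\theta\tilde\ell=U\,\nabla_\theta\ell$ for all $\theta,x,y$.
\end{definition}

\paragraph{Surrogate property.}
With $\sgn(0)=+1$ and infima taken over all measurable predictors, write
\begin{gather*}
\Delta(f)=\Pr(\sgn f(X)\ne Y)-\inf_g\Pr(\sgn g(X)\ne Y),\\
R(f)=\E[\tilde\ell(f(X),Y)],\qquad R^*=\inf_gR(g).
\end{gather*}
We abbreviate $\Delta(f_\theta)$ and $R(f_\theta)$ to $\Delta(\theta)$ and
$R(\theta)$. Let $\theta^*$ minimize $R$ over $\Theta$, and let
$A=R(\theta^*)-R^*$ be the approximation error. We take $R(\theta^*)$ and $R^*$
to be finite, since otherwise the bounds below have no content.

\begin{definition}[Surrogate link]
A function $\psi:[0,1]\to[0,\infty]$ is a link for $\tilde\ell$ if
$\psi(\Delta(f))\le R(f)-R^*$ for every $\mathcal P$ and every measurable $f$.
Its generalized inverse is $\psi^{-1}(u)=\sup\{z\in[0,1]:\psi(z)\le u\}$.
\end{definition}

\section{Sample Complexity for Binary Classification}

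We first bound the binary risk in terms of an arbitrary link. We then construct
the link and compare the result with passive learning. All proofs are in
Appendix~\ref{apd:proofs}.

\subsection{Convergence via a Pathwise Inequality}

Each queried round changes the squared distance to $\theta^*$, and the total
decrease cannot exceed the initial value. Taking the expectation of this
statement gives the main theorem.

\begin{theorem}[Excess binary risk]\label{thm:main}
Suppose that the iterates lie in $\Theta$, that $\tilde\ell$ is convex in
$\theta$ for each $(x,y)$, and that almost surely
\[
\|\theta_1-\theta^*\|\le D,\qquad
\E\big[\|v_t\|^2\,\big|\,\theta_t,X_t\big]\le G^2\quad(1\le t\le T).
\]
Fix $c>0$ and set
\[
\eta=\frac{cD}{G\sqrt T},\qquad
\varepsilon=\frac{DG}{2\sqrt T}\Big(\frac1c+c\,\E[r_T]\Big).
\]
Then $\E[R(\bar\theta_T)]-R(\theta^*)\le\varepsilon$, and every convex
nondecreasing link $\psi$ for $\tilde\ell$ satisfies
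\[
\psi\big(\E[\Delta(\bar\theta_T)]\big)\le\varepsilon+A,
\qquad\text{and hence}\qquad
\E[\Delta(\bar\theta_T)]\le\psi^{-1}(\varepsilon+A).
\]
\end{theorem}

\begin{remark}
This contains Proposition~3 and Theorem~1 of \citet{liu2023}. Their moment
bound conditions on $X_t$ and the whole history, so it implies ours by the tower
property. Their interchange hypothesis is absent because we never differentiate
$R$.
\end{remark}

\subsection{Link Function as an Integral}

To read Theorem~\ref{thm:main} as a statement about labels, one needs to know
how querying changes the link. As in \citet{liu2023}, we study this question for
margin losses.

\begin{assumption}\label{assm}
The loss is $\ell(yf_\theta(x))$, where $\ell:\mathbb R\to\mathbb R$ is convex,
nonincreasing and differentiable. The uncertainty is $U(f_\theta(x))$, where
$U:\mathbb R\to(0,1]$ is continuous and even, with maximum $\Um=U(0)$. The
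equivalent loss is $\tilde\ell(yf_\theta(x))$, where $\tilde\ell'=U\ell'$.
\end{assumption}

Let $C_p(s)=p\ell(s)+(1-p)\ell(-s)$ and $H(p)=\inf_sC_p(s)$. For $z\in[0,1]$,
define
\begin{equation}\label{eq:w}
w_z(s)=-C_{(1+z)/2}'(s)=\frac{1+z}2\,|\ell'(s)|-\frac{1-z}2\,|\ell'(-s)|.
\end{equation}
This function is affine and nondecreasing in $z$. It is nonincreasing in $s$,
and $w_z(0)=z|\ell'(0)|$. In particular,
\begin{equation}\label{eq:signs}
w_z(s)\ge0\quad\text{for }s\le0,\qquad w_0(s)\le0\quad\text{for }s\ge0.
\end{equation}

\begin{proposition}[Integral form of the link]\label{prop:link}
Under Assumption~\ref{assm}, the function
\begin{equation}\label{eq:link}
\tilde\psi(z)=\int_0^\infty U(s)\,w_z(s)_+\,\mathrm ds
\end{equation}
is a convex nondecreasing link for $\tilde\ell$. No link for $\tilde\ell$
exceeds it at any point.
\end{proposition}

From now on, $\psi$ denotes the case $U\equiv1$, which is the link of $\ell$.
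Its integral is the total descent of $C_{(1+z)/2}$ from the value
$\ell(0)=H(1/2)$ at the origin, so
\begin{equation}\label{eq:passive}
\psi(z)=\int_0^\infty w_z(s)_+\,\mathrm ds
=H\Big(\frac12\Big)-H\Big(\frac{1+z}2\Big).
\end{equation}
For small $z$, the integrand is supported where $U$ is close to $\Um$. The next
proposition gives two forms of this observation.

\begin{proposition}[Comparison of links]\label{prop:compare}
Under Assumption~\ref{assm}, we have $\tilde\psi\le\Um\psi$. Moreover:
\begin{enumerate}
\item[(a)] If $C_{1/2}$ has a unique minimizer, then
$\tilde\psi(z)\ge(1-o(1))\,\Um\,\psi(z)$ as $z\downarrow0$.
\item[(b)] If $\tilde\ell$ is convex on $\mathbb R$, then
$\tilde\psi(z)\ge\Um\,\psi(z-z^2/2)$ for all $z\in[0,1]$.
\end{enumerate}
\end{proposition}

Only part~(a) is needed to recover the results of \citet{liu2023}.

\subsection{Comparison with Passive Learning}

Passive learning with $n$ labels is the case $U\equiv1$, $c=1$, $T=n$ of
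Theorem~\ref{thm:main}. If its hypotheses hold in that case with the same $D,G$
and zero approximation error, it gives the \emph{passive bound}
$\psi^{-1}(DG/\sqrt n)$. Write $\rho=\E[r_T]/\Um\in(0,1]$ for the relative query
rate of the active run.

\begin{corollary}[Leading bounds at equal label budgets]\label{cor:match}
Suppose that the hypotheses of Theorem~\ref{thm:main} and
Assumption~\ref{assm} hold, that $A=0$, that $C_{1/2}$ has a unique minimizer,
and that $\kappa=-H''(1/2)$ exists and is positive. Then, as $\varepsilon\to0$,
\begin{equation}\label{eq:leading}
\E[\Delta(\bar\theta_T)]\le
\left(\frac{4DG}{\Um\,\kappa\sqrt T}\Big(\frac1c+c\,\E[r_T]\Big)\right)^{1/2}
(1+o(1)).
\end{equation}
As $n\to\infty$, the passive bound has leading term
$(8DG/(\kappa\sqrt n))^{1/2}$. The active leading term divided by the passive
one is
\begin{equation}\label{eq:ratio}
\left[\frac{\sqrt{\E[r_T]}}{2\Um}\Big(\frac1c+c\,\E[r_T]\Big)\right]^{1/2}.
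\end{equation}
This equals $\rho^{1/4}\sqrt{(1+\rho)/2}\le1$ if $c=\Um^{-1/2}$, and
$\rho^{1/2}$ if $c^{-2}=\E[r_T]$.
\end{corollary}

\begin{remark}
This contains Corollary~1 of \citet{liu2023}. They assume that each $C_p$ with
$0<p<1$ is convex and has a unique minimizer $s^*(p)$; letting $p\to1$ shows
that $\ell$ is convex. They also require $U$ and $\ell$ to be $C^2$ and $s^*$ to
be twice differentiable. We need none of these three smoothness conditions.
When they hold, $H(p)=C_p(s^*(p))$ is twice differentiable by the chain rule.
\end{remark}

Using part~(b) of Proposition~\ref{prop:compare} in place of part~(a) removes
the asymptotics.

\begin{corollary}[Finite-sample comparison]\label{cor:finite}
Suppose that the hypotheses of Theorem~\ref{thm:main} and
Assumption~\ref{assm} hold, that $A=0$, and that $\tilde\ell$ is convex on
$\mathbb R$. With $c=\Um^{-1/2}$, for every $T$,
\[
\E[\Delta(\bar\theta_T)]\le B+2B^2,\qquad\text{where}\quad
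B=\psi^{-1}\!\left(\frac{\sqrt\rho\,(1+\rho)}2\cdot\frac{DG}{\sqrt n}\right)
\le\psi^{-1}\!\left(\frac{DG}{\sqrt n}\right).
\]
\end{corollary}

Both corollaries compare upper bounds. Neither orders the actual risks of the
two algorithms.

\begin{example}[Squared margin loss]
Take $\ell(s)=(1-s)_+^2$ and $U(s)=(1+\mu|s|)^{-1}$ as in \citet{raj2022}, with
$0<\mu\le1$. Neither function is $C^2$, and \citet{liu2023} find the link by a
separate calculation. Assumption~\ref{assm} covers this pair. Here
$w_z(s)_+=2(z-s)_+$ for $s\ge0$, so $\psi(z)=z^2$, $\kappa=8$, and
\[
\tilde\psi(z)=\int_0^z\frac{2(z-s)}{1+\mu s}\,\mathrm ds
=\frac2{\mu^2}(1+\mu z)\log(1+\mu z)-\frac{2z}\mu,
\]
which agrees with their formula. The derivative
$\tilde\ell'(s)=-2(1-s)_+/(1+\mu|s|)$ is nondecreasing, so the pair meets the
conditions on $\ell$ and $U$ in both corollaries.
\end{example}

\section{Summary}

The query rule enters the analysis linearly in two places. The decrease in
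squared distance is linear in the query indicator, which gives the risk bound.
The surrogate link is linear in the query probability, which gives the
comparison with passive learning. Together these two facts recover the
guarantees of \citet{liu2023} without a quoted calibration theorem, and extend
the comparison to nonsmooth query rules and finite horizons.

\appendix

\section{Proofs}\label{apd:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Round $t$ decreases the squared distance to $\theta^*$ by exactly $I_td_t$,
where
\[
d_t=2\eta\langle v_t,\theta_t-\theta^*\rangle-\eta^2\|v_t\|^2 .
\]
Hence $\sum_tI_td_t\le D^2$. Each $d_t$ is integrable, because the $v_t$, and
therefore the $\theta_t-\theta^*$, are square integrable. Since $\xi_t$ is
independent of $(U_t,d_t)$, we have $\E[I_td_t]=\E[U_td_t]$.

The vector $U_tv_t$ is the gradient of a convex equivalent loss, so
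\[
\langle U_tv_t,\theta_t-\theta^*\rangle\ge
\tilde\ell(\theta_t;(X_t,Y_t))-\tilde\ell(\theta^*;(X_t,Y_t)).
\]
The right side has mean $\E[R(\theta_t)]-R(\theta^*)$, because $(X_t,Y_t)$ is
independent of $\theta_t$. (Fubini's theorem applies since the left side is an
integrable upper bound.) Also $\E[U_t\|v_t\|^2]\le G^2\E[U_t]$, because $U_t$ is
a function of $(\theta_t,X_t)$. These facts and the convexity of $R$ give
\[
D^2\ge\sum_{t=1}^T\E[U_td_t]
\ge2\eta T\big(\E[R(\bar\theta_T)]-R(\theta^*)\big)-\eta^2G^2T\,\E[r_T].
\]
For the chosen $\eta$, this says
$\E[R(\bar\theta_T)]-R(\theta^*)\le\varepsilon$. By Jensen's inequality,
\[
\psi\big(\E[\Delta(\bar\theta_T)]\big)\le\E\big[\psi(\Delta(\bar\theta_T))\big]
\le\E[R(\bar\theta_T)]-R^*\le\varepsilon+A.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:link}}

\begin{proof}
The integrand in \eqref{eq:link} is convex and nondecreasing in $z$, and hence
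so is $\tilde\psi$.

Fix $f$ with $R(f)<\infty$. Let $m=\E[Y\mid X]$ and
$W=\{\sgn f(X)\ne\sgn m\}$. Given $X$, predicting the sign $\sigma$ errs with
probability $(1-\sigma m)/2$, so $z:=\Delta(f)=\E[|m|\one_W]$. The conditional
equivalent risk of the prediction $s\cdot\sgn m$ is
\[
\frac{1+|m|}2\,\tilde\ell(s)+\frac{1-|m|}2\,\tilde\ell(-s).
\]
Since $U$ is even, its derivative in $s$ is $-U(s)w_{|m|}(s)$.

Fix a number $b\ge0$. Let $g$ equal $b\cdot\sgn m$ on $W$ and $f$ elsewhere. On
$W$ this moves $s$ from $-|f(X)|$ to $b$, so
\begin{align*}
R(f)-R^*\ge R(f)-R(g)
&=\E\Big[\one_W\int_{-|f(X)|}^bU(s)\,w_{|m|}(s)\,\mathrm ds\Big]\\
&\ge\E\int_0^bU(s)\,w_{|m|\one_W}(s)\,\mathrm ds
=\int_0^bU(s)\,w_z(s)\,\mathrm ds .
\end{align*}
The inequality on the second line follows from \eqref{eq:signs}: on $W$ we drop
a nonnegative integral over $s\le0$, and off $W$ we add the nonpositive integral
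of $Uw_0$ over $[0,b]$. The last equality holds because $w$ is affine in its
subscript. Since $w_z$ is nonincreasing, the supremum of the last integral over
$b\ge0$ is $\tilde\psi(z)$. Thus $\tilde\psi$ is a link.

For maximality, which the other proofs do not use, let $X$ be constant,
$\E[Y]=z$, and $f\equiv-\delta<0$. Then $\Delta(f)=z$, and
$R(f)-R^*\to\tilde\psi(z)$ as $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
The upper bound follows from $U\le\Um$.

(a) Since $w_0(0)=0$, the unique minimizer of $C_{1/2}$ is $0$, and so
$w_0(\delta)<0$ for each $\delta>0$. For all sufficiently small $z$ we then have
$w_z(\delta)<0$, and $(w_z)_+$ vanishes on $[\delta,\infty)$. For such $z$,
$\tilde\psi(z)\ge\psi(z)\min_{[0,\delta]}U$. This minimum tends to $\Um$ as
$\delta\downarrow0$.

(b) It suffices to show that $U(s)\,w_z(s)_+\ge\Um\,w_{z-z^2/2}(s)_+$ for each
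$s\ge0$. Put $\alpha=|\ell'(s)|$ and $\beta=|\ell'(-s)|\ge\alpha$. Both sides
vanish if $\beta=0$. Otherwise, by \eqref{eq:w},
\[
w_z(s)=\frac{\alpha+\beta}2\,(z-\tau),\qquad
\tau=\frac{\beta-\alpha}{\beta+\alpha}\in[0,1].
\]
Both sides also vanish if $z<\tau$, so let $z\ge\tau$. As $\tilde\ell$ is convex
and nonincreasing,
$U(s)\beta=|\tilde\ell'(-s)|\ge|\tilde\ell'(0)|\ge\Um\alpha$. Therefore
$U(s)/\Um\ge(1-\tau)/(1+\tau)\ge1-2\tau$, and
\[
U(s)(z-\tau)\ge\Um\big(z-\tau-2\tau(z-\tau)\big)\ge\Um\big(z-z^2/2-\tau\big),
\]
where we used $\tau(z-\tau)\le z^2/4$. Taking positive parts proves the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:match}}

\begin{proof}
Since $H(p)=H(1-p)$, we have $H'(1/2)=0$. Then \eqref{eq:passive} gives
$\psi(z)\sim\kappa z^2/8$ as $z\downarrow0$, and
Proposition~\ref{prop:compare}(a) gives $\tilde\psi(z)\sim\Um\kappa z^2/8$.

Let $z=\E[\Delta(\bar\theta_T)]$. By Theorem~\ref{thm:main} and
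Proposition~\ref{prop:link}, $\tilde\psi(z)\le\varepsilon$. The function
$\tilde\psi$ is nondecreasing and positive away from $0$, so $z\to0$ as
$\varepsilon\to0$. Hence $z^2\le(1+o(1))\,8\varepsilon/(\Um\kappa)$, which is
\eqref{eq:leading}.

In the same way, $\psi^{-1}(DG/\sqrt n)^2\sim8DG/(\kappa\sqrt n)$, and rounding
$n$ to an integer does not affect this. Dividing the two leading terms and
using $n=T\,\E[r_T]$ gives \eqref{eq:ratio}. The two special cases follow by
substituting for $c$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}

\begin{proof}
Let $z=\E[\Delta(\bar\theta_T)]$. Theorem~\ref{thm:main} and
Propositions~\ref{prop:link} and~\ref{prop:compare}(b) give
\[
\psi(z-z^2/2)\le\frac\varepsilon{\Um}
=\frac{\sqrt\rho\,(1+\rho)}2\cdot\frac{DG}{\sqrt n}.
\]
Thus $z-z^2/2\le B$. Since $z\le1$, this implies $z\le2B$, and so
$z\le B+z^2/2\le B+2B^2$.
\end{proof}

\end{document}
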